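\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\vol}{vol}
\def\bbR{\mathbb{R}}
\def\bbS{\mathbb{S}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cC{\mathcal{C}}
\def\cN{\mathcal{N}}
\def\eps{\varepsilon}
\def\dmin{\delta_{\min}}
\def\amin{a_{\min}}
\def\nor{\mathbf{n}}

\begin{document}

\title{A Curse of Codimension: \\ Minimax Rates for Testing the Equality of Two Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
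Two samples of size $n$ are drawn uniformly from two unknown closed $d$-dimensional submanifolds of $\bbR^D$ with reach bounded from below. How far apart must the manifolds be for a test to tell that they differ? Arias-Castro, Pelletier and Saligrama raised this question, with the discrepancy measured by the minimum separation, and left it open. We find the minimax rate for every $d$ and $D$. It is $n^{-2/d-\max\{1/d,\,1/2\}}$ for hypersurfaces and $n^{-2/d-\max\{1/d,\,2/(d+4)\}}$ in every higher codimension. Testing is therefore polynomially easier than estimation, whose rate is $n^{-2/d}$ up to a logarithm, and the exponent tends to zero with $d$ only when the codimension is at least two. We also find the rate for every $L^p$ Chamfer distance, up to and including the Hausdorff distance. For $d\ge5$ it has two phase transitions in $p$. Our bounds match up to logarithmic factors in all cases, and up to constants for the minimum separation and the usual Chamfer distances when $d\ge 5$. A single test attains all the upper bounds.
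\end{abstract}

\section{Introduction}

We study the two-sample problem for distributions whose supports are low-dimensional, unknown, and possibly different. The data are two independent samples, $X_1,\dots,X_n$ IID from the uniform distribution $\nu_S$ on a set $S$, and $Y_1,\dots,Y_n$ IID from the uniform distribution $\nu_T$ on a set $T$. Both sets are closed $d$-dimensional submanifolds of $\bbR^D$ with reach at least $r$, and we want to decide whether $S=T$.

Arias-Castro, Pelletier and Saligrama \cite{aps}, extending work of Ingster \cite{ingster}, showed that two-sample testing suffers from a curse of dimensionality, and then asked what is gained when the data have low intrinsic dimension. They distinguished two situations. When the two distributions share their support, they argued that the intrinsic dimension replaces the ambient one in the usual rate. The other situation is the one just described, for which they suggested measuring the discrepancy by the minimum separation
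\[
\dmin(S,T)=\min\{|x-y| : x\in S,\ y\in T\}.
\]
They conjectured that optimality would require tests built on the geometry of the problem, and did not pursue it.

We solve this problem here. We also treat the discrepancies commonly used to compare point clouds, namely the Chamfer distances
\[
\delta_p(S,T)=\|\dist(\cdot,T)\|_{L^p(\nu_S)}\vee\|\dist(\cdot,S)\|_{L^p(\nu_T)},\qquad 1\le p\le\infty,
\]
of which $\delta_\infty$ is the Hausdorff distance. Note that $\dmin\le\delta_1\le\delta_p\le\delta_\infty$.

\subsection{The literature}

\subsubsection{Inference on unknown manifolds}
In this model a manifold can be estimated in Hausdorff distance at the rate $(\log n/n)^{2/d}$, and no faster \cite{genovese,kimzhou,aamari}. Comparing two estimates gives a test which detects a discrepancy of that order. We know of no better guarantee for our problem. A separation of the same order, up to logarithms, is used in \cite{acl} to cluster points lying on several manifolds.

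Most work on two-sample testing with manifold data, such as \cite{chengxie,wang}, concerns two densities on a common manifold. Tang and Yang \cite{tangyang} allow unknown and different supports. They measure the discrepancy by adversarial losses and derive a test from their estimator.

\subsubsection{Methods based on close pairs}
A random design contains pairs of points that are much closer than the typical spacing. This fact underlies the chi-squared test with many bins \cite{ingster,aps}, and it has been used to estimate the variance in nonparametric regression \cite{robins,shen}. For the latter problem, Dobriban, Mukherjee, Robins and Wang \cite{dobriban} combine close pairs with a polynomial correction computed at a coarser scale; see also \cite{aronow}. Two of our three statistics use two scales in the same spirit, and one of these is a kernel statistic in the sense of \cite{gretton}, with a kernel learned from the data. The third uses the control variate principle behind Bakhvalov's rate for randomized integration \cite{bakhvalov}.

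\subsection{Three sources of information}\label{sec:heur}
The following heuristics explain the rates. Let $h\asymp n^{-1/d}$ be the typical spacing. The data locate each manifold to within $h^2$ and its tangent spaces to within an angle $h$. Hence the normal offset between two points at distance $t\le h$ can be read with an error of order $th$. Suppose that $S$ and $T$ are at distance about $\eps\ll h^2$ everywhere.

First, the closest pair $(X_i,Y_j)$ has $t\asymp n^{-2/d}$. If $\eps\gg th\asymp n^{-3/d}$, this pair and its neighbors cannot lie on a single manifold of reach $r$.

Second, the curvature bound forces the offset between $S$ and $T$ to be roughly constant over distances $\rho=\sqrt\eps$. There are $n^2\rho^d$ pairs within that distance, and each sees the offset with signal-to-noise ratio $\eps/(\rho h)$. The direction of the offset is unknown, so the pairs must be combined quadratically. This succeeds when $n^2\rho^d(\rho/h)^4\gg1$, that is, when $\eps\gg n^{-2/d-2/(d+4)}$.

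Third, if $S$ and $T$ are disjoint hypersurfaces, then the offset cannot change side. All $n$ points can then be combined linearly, which succeeds when $\eps\gg h^2/\sqrt n$. In higher codimension this fails, because $T$ can wind around $S$ without touching it.

\subsection{Our contribution}
We prove that these three mechanisms work and that no test can substantially improve on the best of them.
\begin{itemize}
\item {\em Minimum separation.} We obtain the minimax rate in every dimension and codimension (Theorems~\ref{thm:lower-min} and~\ref{thm:upper-min}).
\item {\em Chamfer and Hausdorff distances.} We obtain the minimax rate for every $p\in[1,\infty]$ (Theorems~\ref{thm:lower-p} and~\ref{thm:upper-p}).
\item {\em A geometric test.} One test attains all the upper bounds. In codimension at least two, we show that the chi-squared test of \cite{aps} loses a polynomial factor under minimum separation, whatever the bin size (Proposition~\ref{prp:chi}).
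\end{itemize}
The table lists the main cases. Entries with a star are sharp up to a factor $(\log n)^4$, and the others are sharp up to constants.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $d=1,2$ & $d=3,4$ & $d\ge5$\\ \hline
$\dmin$, $D=d+1$ & $n^{-3/d}$ $(*)$ & $n^{-2/d-1/2}$ & $n^{-2/d-1/2}$\\
$\dmin$, $D\ge d+2$ & $n^{-3/d}$ $(*)$ & $n^{-3/d}$ $(*)$ & $n^{-2/d-2/(d+4)}$\\
$\delta_1$ & $n^{-3/d}$ $(*)$ & $n^{-3/d}$ $(*)$ & $n^{-2/d-2/(d+4)}$\\
$\delta_\infty$ & $n^{-2/d}$ & $n^{-2/d}$ & $n^{-2/d}$
\end{tabular}
\end{center}
For surfaces in $\bbR^3$, for instance, the points are $n^{-1/2}$ apart and each surface can be recovered to within about $n^{-1}$, yet a Chamfer distance of order $n^{-3/2}$ is detectable.

\subsection{Notation}
Fix integers $1\le d<D$, a number $r\in(0,1/2]$, and a level $\alpha\in(0,1)$. Let $\cS$ be the class of compact $d$-dimensional $C^2$ submanifolds of $\bbR^D$ that have no boundary, lie in $[-2,2]^D$, and have reach at least $r$ \cite{federer}. They need not be connected. We write $\Tan(S,x)$ for the tangent space, $P_E$ for the orthogonal projection onto a subspace $E$, and $\angle(E,E')=\|P_E-P_{E'}\|$. The function $\chi$ is smooth with values in $[0,1]$, equals $1$ on the ball $B(0,1/2)$, and vanishes outside $B(0,1)$.

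The letters $c,C$ denote positive constants that may change from line to line. They depend only on $(d,D,r,\alpha)$, and on $p$ where relevant. All statements are for $n$ larger than such a constant.

\section{Testing under minimum separation}

\subsection{Risk and minimax lower bound}
For a discrepancy $\delta$ and a possibly randomized test $\phi$, let
\[
R_\eps(\phi;\delta)=\sup_{S\in\cS}\E_{S,S}[\phi]+\sup\big\{\E_{S,T}[1-\phi] : S,T\in\cS,\ \delta(S,T)\ge\eps\big\},
\]
and let $R_\eps(\delta)=\inf_\phi R_\eps(\phi;\delta)$. Define
\[
\amin=\begin{cases}\max\{1/d,\ 1/2\}, & D=d+1,\\ \max\{1/d,\ 2/(d+4)\}, & D\ge d+2.\end{cases}
\]

\begin{thm}\label{thm:lower-min}
There is a constant $c>0$ such that
\[
R_\eps(\dmin)\ge1-\alpha,\quad\text{if }\eps\le c\,n^{-2/d-\amin}(\log n)^{-4}.
\]
The logarithmic factor can be dropped whenever $\amin>1/d$.
\end{thm}

The lower bound in \cite{aps} comes from a reduction to the one-sample problem. That reduction gives nothing here: if $S$ is known, a single observation from $T$ detects any positive separation. Both manifolds have to be drawn at random.

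\subsection{The geometric test}\label{sec:test}
The test involves three constants $K$, $1/\gamma$ and $L$, which are taken large enough, in that order. Put
\[
h=(K/n)^{1/d},\qquad \lambda=n/4,\qquad C_1=4\sqrt d/r,\qquad a_0=1/(8C_1).
\]
By taking disjoint subsamples of independent Poisson sizes, we obtain independent Poisson processes $\cX,\cX'$ with intensity $\lambda\nu_S$ and $\cY,\cY'$ with intensity $\lambda\nu_T$. The data run out with probability at most $Ce^{-cn}$, and in that case we accept.

A {\em frame} with base $x_0$ is a tuple $(x_0,\dots,x_d)$ such that $|x_i-x_0|\le2h$ for all $i$ and the matrix with columns $(x_i-x_0)/h$, $1\le i\le d$, has all singular values at least $1/2$. Its {\em plane} is the span of these columns. From $\cX'$, select a maximal family of frames whose bases are more than $h$ apart. We call these the {\em pilot frames}, and denote their bases by $o_k$ and their planes by $E_k$.

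\paragraph{The certificate test.}
Reject if the Hausdorff distance between $\cX$ and $\cY$ exceeds $a_0/2$, or if $\cX\cup\cY$ contains a point $x$ and a frame, with base $x_0$ and plane $E$, such that
\begin{equation}\label{cert}
\dist(x-x_0,E)>C_1|x-x_0|\,(h+|x-x_0|).
\end{equation}

\paragraph{The quadratic test (used when $d\ge5$).}
Let $\tau_1=n^{-2/(d+4)}$ and $\tau_2=n^{-2/(3d-4)}$. For each dyadic $\tau\in[\tau_1,\tau_2]$, put $\rho=\sqrt\tau\,h$. Tile each $E_k$ by cubes of side $\gamma\rho$, and keep those contained in $B(0,5h)$. Each such cube defines a {\em cell} of the $k$th frame,
\[
Q=\big\{x : P_{E_k}(x-o_k)\text{ lies in the cube},\ |P_{E_k^\perp}(x-o_k)|\le h\big\}.
\]
Define the kernel
\[
\psi_\tau(x,x')=\sum_k\ \sum_{\text{cells $Q$ of frame $k$}}1_Q(x)1_Q(x')\Big[1+\exp\Big(-\frac{|P_{E_k^\perp}(x-x')|^2}{2\rho^2h^2}\Big)\Big].
\]
Let $Z_i$ be the points of $\cX\cup\cY$, with labels $\xi_i=1$ on $\cX$ and $\xi_i=-1$ on $\cY$. Reject if, for some $\tau$,
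\[
U_\tau:=\sum_{i\ne j}\xi_i\xi_j\psi_\tau(Z_i,Z_j)>L\,\Lambda(\tau)\sqrt n\,\tau^{d/4},\qquad \Lambda(\tau):=1+\log\min\{\tau/\tau_1,\ \tau_2/\tau\}.
\]

\paragraph{The linear test (used when $D=d+1$).}
Join $k$ and $l$ when $|o_k-o_l|\le r_1$, where $r_1$ is a small constant. Choose unit normals $e_k$ to $E_k$ so that $\langle e_k,e_l\rangle>0$ for all joined pairs. (We show in Section~\ref{sec:linear} that this is possible.) For each connected component $\cC$ of this graph, let
\[
\Psi_\cC(x)=\sum_{k\in\cC}\chi\Big(\frac{x-o_k}{6h}\Big)\langle x-o_k,e_k\rangle,\qquad V_\cC=\frac1\lambda\Big(\sum_{y\in\cY}\Psi_\cC(y)-\sum_{x\in\cX}\Psi_\cC(x)\Big).
\]
Reject if $\max_\cC|V_\cC|>Lh^2/\sqrt n$.

\medskip
The {\em geometric test} $\phi_*$ rejects when any of these tests does, either as described or with the two samples exchanged.

\begin{thm}\label{thm:upper-min}
There is a constant $C$ such that
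\[
R_\eps(\phi_*;\dmin)\le\alpha,\quad\text{if }\eps\ge C\,n^{-2/d-\amin}.
\]
\end{thm}

\subsection{The chi-squared test}
The statistic of \cite{aps} is $\Gamma=\sum_k(M_k-N_k)^2$, where $M_k$ and $N_k$ are the counts of the two samples in the bins of a regular partition of the ambient cube. It does not improve on the estimation exponent.

\begin{prp}\label{prp:chi}
Let $D\ge d+2$. There is a constant $c>0$ such that, for any bin size and any test $\phi$ based on $\Gamma$, we have $R_\eps(\phi;\dmin)\ge1/2$ if $\eps\le c\,n^{-2/d}$.
\end{prp}

\section{Testing in Chamfer and Hausdorff distance}

Under $\delta_p$ the two manifolds may cross, and the codimension no longer matters. They may also differ only on a small set, which becomes the hardest case as $p$ grows.

\subsection{Minimax lower bound}
With $1/\infty=0$, define
\[
a_p=\begin{cases}
1/p, & p\ge d,\\
1/d, & p<d\le4,\\
2/(d+4), & d\ge5,\ \ p\le(d+4)/4,\\[2pt]
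\dfrac{2p+d-4}{p(3d-4)}, & d\ge5,\ \ (d+4)/4<p<d.
\end{cases}
\]
This is a continuous function of $p$.

\begin{thm}\label{thm:lower-p}
For each $p\in[1,\infty]$ there is a constant $c>0$ such that
\[
R_\eps(\delta_p)\ge1-\alpha,\quad\text{if }\eps\le c\,n^{-2/d-a_p}(\log n)^{-4}.
\]
The logarithmic factor can be dropped in the first and third cases of the definition of $a_p$.
\end{thm}

When $d\ge5$, the least favorable alternative in our proof consists of small bumps everywhere if $p\le(d+4)/4$, and of one bump of width $n^{-1/d}$ if $p\ge d$. In between, it consists of bumps that cover a fraction $n^{-(d-4)/(3d-4)}$ of the manifold.

\subsection{The geometric test}
The test of Section~\ref{sec:test} matches this bound without knowledge of $p$.

\begin{thm}\label{thm:upper-p}
For each $p\in[1,\infty]$ there is a constant $C$ such that
\[
R_\eps(\phi_*;\delta_p)\le\alpha,\quad\text{if }\eps\ge C\,n^{-2/d-a_p}\,\ell_n,
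\]
where $\ell_n=(\log n)^{2/p}$ if $p=d$, or if $d\ge5$ and $p=(d+4)/4$, and $\ell_n=1$ otherwise.
\end{thm}

\begin{rem}[Scope]
As in the problem posed in \cite{aps}, the sampling is uniform and noiseless. We take the sample sizes to be equal, and the test uses $d$ and $r$. Where a logarithmic gap remains, we do not know the correct power of the logarithm.
\end{rem}

\section{Proofs}

\subsection{Preliminaries for the lower bounds}\label{sec:prelim-lower}
In this subsection and the next, $h=n^{-1/d}$. We write $H^2(P,P')=\int(\sqrt{{\rm d}P}-\sqrt{{\rm d}P'})^2$. Recall that $H^2/2\le{\rm TV}\le H$ and that $H^2$ is subadditive over products.

\paragraph{Perturbed spheres.}
Let $\bbS$ be the unit sphere of $\bbR^{d+1}$, and let $k\in\{1,2\}$ with $k\le D-d$. For $f:\bbR^{d+1}\to\bbR^k$, put
\[
S_f=\big\{\big((1+f_1(z))z,\ f_2(z),\ 0,\dots,0\big) : z\in\bbS\big\},
\]
where $f_2$ is omitted when $k=1$. Every $f$ below has $C^2$ norm at most a small constant $\eta_0$. Then $S_f$ is the image of $S_0$ under a diffeomorphism of $\bbR^D$ that is $C^2$-close to the identity, so $S_f\in\cS$ by \cite[Theorem 4.19]{federer}. The point of $S_f$ over $z$ and the point of $S_g$ over $z'$ are at distance at least
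\begin{equation}\label{sep}
c\big(|z-z'|+|f(z)-g(z')|\big)\ge c\,|f(z)-g(z)|.
\end{equation}
Call $jf(z)=(f(z),\nabla f(z))$ the {\em jet} of $f$ at $z$, the gradient being tangential to $\bbS$. The volume element of $S_f$ relative to that of $\bbS$ is $J(jf(z))$, where
\[
J(y,A)=(1+y_1)^d\det\big(I_k+(1+y_1)^{-2}AA^\top\big)^{1/2}.
\]
On the jets that occur, $J$ is smooth and takes values in $[1/2,3/2]$.

\paragraph{A more informative experiment.}
Under uniform sampling on $S_f$ the law of $z$ depends on $f$. We remove this dependence by rejection sampling. Given $f_+$ and $f_-$, draw $z_1,\dots,z_{20n}$ IID uniform on $\bbS$. Give label $\xi_i=1$ to the first half and $\xi_i=-1$ to the second. For every $i$, observe
\[
z_i,\qquad y_i=f_{\xi_i}(z_i),\qquad b_i\sim{\rm Bernoulli}\big(J(jf_{\xi_i}(z_i))/2\big).
\]
The points with $b_i=1$ yield independent uniform samples from $S_{f_+}$ and $S_{f_-}$, and both have size at least $n$ with probability $1-o(1)$. It is therefore enough to give two priors on $(f_+,f_-)$ such that: $f_+=f_-$ under the first; $\delta(S_{f_+},S_{f_-})\ge\eps$ with probability $1-o(1)$ under the second; and the two resulting laws of $(z_i,y_i,b_i)_i$ satisfy $H\le\alpha/2$.

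\paragraph{The masking field.}
For $j\ge0$, let $h_j=2^{-j}h$ and let $\cN_j$ be a maximal $(h_j/10)$-separated subset of $\bbS$. Define
\[
\zeta(z)=\eta\sum_{j\ge0}\frac{h_j^2}{(j+1)^2}\sum_{x\in\cN_j}\chi\Big(\frac{z-x}{h_j}\Big)\,G_{j,x}\binom{1}{(z-x)/h_j}.
\]
The $G_{j,x}$ are $k\times(d+2)$ matrices whose entries are IID with density proportional to $(1-t^2)_+^{d+3}$. At each level the supports have bounded overlap, so level $j$ has $C^2$ norm at most $C\eta/(j+1)^2$. We fix the constant $\eta$ small enough that $\zeta$, and each field $u$ defined below, has $C^2$ norm at most $\eta_0/2$.

\paragraph{Blocks.}
Fix the design $(z_i)$. Let $t_i\le R_i$ be the distances from $z_i$ to its nearest and second nearest neighbors, each capped at $h$, and put
\[
\sigma_i=\frac{\log^2(eh/R_i)}{t_iR_i}.
\]
The {\em isolation} of a set of design points is its distance to the remaining ones, capped at $h$. Two points are {\em twins} if their distance is at most $1/20$ of the isolation of the pair. Twins are mutual nearest neighbors, so the design splits into {\em blocks}, each of which is a pair of twins or a single point. If a pair of twins has isolation $R$, then $R\le R_i\le 21R/20$ for both points. A single point has isolation $t_i$, and $R_i\le21t_i$ because it is not a twin of its nearest neighbor.

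Let $B$ be a block with isolation $R$, and let $i\in B$. Choose $j$ with $R/8<h_j\le R/4$, and $x\in\cN_j$ within $h_j/10$ of $z_i$. The function $\chi((\cdot-x)/h_j)$ equals $1$ on $B$ and vanishes near every other design point. We call $G_B=G_{j,x}$ the {\em private matrix} of $B$.

Fix all matrices other than $G_B$. Consider a family of jets $w=(w_i)_{i\in B}$, with $w_i=(u_i,A_i)$ of size at most $\eta_0/2$, and put
\[
\|w\|=\max_{i\in B}\,(\sigma_i|u_i|+\|A_i\|).
\]
Let $P_w$ be the law of $(y_i,b_i)_{i\in B}$ when the jet at $z_i$ is $j\zeta(z_i)+w_i$.

\begin{lem}\label{lem:block}
(a) We have $H^2(P_w,P_0)\le C(1\wedge\|w\|)^2$.

(b) If $w$ is random, with $\E w=0$, $\|w\|\le s$ and $\P(w\ne0)\le m$, then
\[
H^2(\E P_w,P_0)\le Cm^2(1\wedge s)^4+Cm(1\wedge s)^d.
\]
\end{lem}

\begin{proof}
In (a), put $s=\|w\|$ and $m=1$. Since $H^2\le2m$ in both cases, we may assume that $s$ is below a small constant.

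There is a matrix $V(w)$, linear in $w$, such that adding $V(w)$ to $G_B$ adds $u_i$ to $\zeta(z_i)$ for each $i\in B$. Indeed, this is affine interpolation at one point, or at two points of the unit ball at distance $t_i/h_j$. In either case we can take
\[
\|V(w)\|\le C\,\frac{(j+1)^2}{h_jt_i}\max_{l\in B}|u_l|\le C\|w\|.
\]
The values $(y_i)_{i\in B}$ are then a function of $G'=G_B+V(w)$, and this function does not depend on $w$. So it suffices to prove the bounds for the law of $(G',b)$. Its density is
\[
p_w(G',b)=\pi(G'-V(w))\prod_{i\in B}(J_i/2)^{b_i}(1-J_i/2)^{1-b_i},
\]
where $\pi$ is the density of $G_B$ and $J_i$ is the value of $J$ at the $i$th jet. For fixed $G'$, that jet is affine in $w$, with linear part bounded by $C\|w\|$.

The support of $\pi$ is a cube. Let $\Delta\le1$ be the distance from $G'$ to its complement, and let $\Omega=\{\Delta\ge C_2s\}$ with $C_2$ a large constant. On $\Omega$, Taylor's formula gives
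\[
p_w/p_0=1+\ell(w)+O(\|w\|^2/\Delta^2),
\]
where $\ell$ is linear in $w$ and $|\ell(w)|\le C\|w\|/\Delta$. Since $\pi$ vanishes to order $d+3\ge4$ at the boundary, $\int\Delta^{-4}p_0\le C$. Write $\bar p=\E p_w$. Then $\int_\Omega(\bar p-p_0)^2/p_0$ is at most $Cs^2$ in case (a). In case (b) the linear term has mean zero, and the integral is at most $Cm^2s^4$.

Outside $\Omega$, both $p_0$ and $p_w$ have mass at most $Cs^{d+4}$, so $\int_{\Omega^c}|\bar p-p_0|\le Cms^{d+4}$. It remains to note that $(\sqrt{\bar p}-\sqrt{p_0})^2$ is bounded both by $(\bar p-p_0)^2/p_0$ and by $|\bar p-p_0|$.
\end{proof}

\begin{lem}\label{lem:moments}
Let $n^{-2}\le\tau\le1$, $\rho=\sqrt\tau\,h$ and $s_i=\rho^2\sigma_i$. Then
\begin{align}
\E(1\wedge s_i)^d&\le C\tau^d(\log n)^{2d+2}, \label{m1}\\
\E s_i^2&\le C\tau^2\quad\text{if }d\ge3, \label{m2}\\
\E[s_i^4;\ t_i\le2\rho]&\le C\tau^{(d+4)/2}\quad\text{if }d\ge5. \label{m3}
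\end{align}
\end{lem}

\begin{proof}
For dyadic $x\le y\le1$, consider the event that $t_i/h\in(x/2,x]$ and $R_i/h\in(y/2,y]$. By a union bound over the two neighbors, it has probability at most $Cx^dy^d$. On this event, $s_i\le C\tau\log^2(e/y)/(xy)$.

In \eqref{m1}, the events with $x<\tau$ have total probability at most $C\tau^d$. There are at most $C\log^2n$ others, and each contributes at most $C\tau^d(\log n)^{2d}$. In \eqref{m2}, the sum of $(xy)^{d-2}\log^4(e/y)$ converges. In \eqref{m3}, the sum of $\tau^4(xy)^{d-4}\log^8(e/y)$ over $x\le4\sqrt\tau$ is at most $C\tau^{4+(d-4)/2}$.
\end{proof}

\begin{lem}\label{lem:flip}
Let $n^{-2}\le\tau\le40^{-2}$ and $\rho=\sqrt\tau\,h$. Let $u$ be a random field, independent of $\zeta$, with $|u|\le\rho^2$, $\|\nabla u\|\le\rho$ and $C^2$ norm at most $\eta_0/2$. Assume that
\begin{itemize}
\item[(i)] for each $z$, the jet $ju(z)$ has the same law as $-ju(z)$, and $\P(ju(z)\ne0)\le m\le 1$;
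\item[(ii)] the restrictions of $ju$ to sets at mutual distances greater than $2\rho$ are independent.
\end{itemize}
Then the laws of the observations under $f_\pm=\zeta+u$ and under $f_\pm=\zeta\pm u$ satisfy
\[
H^2\le Cnm\,\tau^d(\log n)^{2d+2}+Cnm^2\tau^{(d+4)/2}\,1_{\{d\ge5\}}.
\]
\end{lem}

\begin{proof}
Join design points at distance at most $2\rho$, and call the connected components {\em clusters}. A cluster is {\em regular} if it is a pair of twins. Condition on the design and on all matrices except the private matrices of the regular clusters. These variables have the same law under both priors. Given them, the observations in different clusters are independent under both priors, by (ii). So it suffices to add up the squared Hellinger distances of the clusters and take the expectation.

A cluster with one point contributes zero, by (i).

For a regular cluster $B$, the two laws are $\E P_w$ with $w=(ju(z_i))_{i\in B}$ and with $w=(\xi_i\,ju(z_i))_{i\in B}$. In both cases $\E w=0$ and $\P(w\ne0)\le2m$. Also $\|w\|\le C\max_{i\in B}s_i$, because $t_i\le2\rho$ implies $\rho\le2s_i$. We compare both laws with $P_0$ using Lemma~\ref{lem:block}(b). The regular clusters thus contribute at most
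\[
Cnm^2\,\E[(1\wedge s_1)^4;\ t_1\le2\rho]+Cnm\,\E(1\wedge s_1)^d.
\]
We bound the second term by \eqref{m1}. We bound the first by \eqref{m3} if $d\ge5$, and by the second if $d\le4$.

Any other cluster contributes at most $2m$ times its size, since the two models agree when $ju$ vanishes on it. Each of its points has two other design points within $42\rho$. This is clear for clusters of size at least three. A cluster of two points that are not twins has isolation less than $40\rho\le h$, which gives the same conclusion. The expected number of such points is at most $Cn(n\rho^d)^2=Cn\tau^d$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower-min} and~\ref{thm:lower-p}}
If $c$ is small enough, the bound of Lemma~\ref{lem:flip} is at most $\alpha^2/4$ for each of the following choices:
\begin{align}
d\le4:&\qquad m=1, &&\tau=c\,n^{-1/d}(\log n)^{-4}; \label{c1}\\
d\ge5:&\qquad m=1, &&\tau=c\,n^{-2/(d+4)}; \label{c2}\\
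d\ge5:&\qquad m=n^{-(d-4)/(3d-4)}, &&\tau=c\,n^{-2/(3d-4)}(\log n)^{-4}. \label{c3}
\end{align}
For \eqref{c2}, note that $n\tau^d\le n^{-(d-4)/(d+4)}$. For \eqref{c3}, note that $nm\tau_2^d=nm^2\tau_2^{(d+4)/2}=1$.

\paragraph{Minimum separation, $D\ge d+2$.}
Take $k=2$. Let $x$ range over a maximal $(\rho/4)$-separated subset of $\bbS$, let the $\omega_x$ be IID uniform on $\{0,1\}$, and put
\[
u=\eta\rho^2(\cos\theta,\sin\theta),\qquad\theta(z)=\pi\sum_x\omega_x\,\chi\Big(\frac{z-x}\rho\Big).
\]
The first two derivatives of $\theta$ are $O(1/\rho)$ and $O(1/\rho^2)$, so $u$ obeys the bounds of Lemma~\ref{lem:flip} when $\eta$ is small. Condition (ii) is clear. Each $z\in\bbS$ lies within $\rho/4$ of some $x$. Replacing $\omega_x$ by $1-\omega_x$ changes $\theta$ by $\pm\pi$ in a neighborhood of $z$, and hence changes the sign of $ju(z)$. So (i) holds with $m=1$. As $|u|\equiv\eta\rho^2$, \eqref{sep} gives $\dmin(S_{\zeta+u},S_{\zeta-u})\ge c\tau h^2$. The choices \eqref{c1} and \eqref{c2} prove Theorem~\ref{thm:lower-min} in this case.

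\paragraph{Minimum separation, $D=d+1$.}
Take $k=1$, and compare $(f_+,f_-)=(\zeta,\zeta)$ with $(\zeta,\zeta+\tau h^2)$. In the second case $\dmin\ge c\tau h^2$. Given the design and the matrices that are not private, the blocks are independent. Lemma~\ref{lem:block}(a) therefore gives $H^2\le Cn\E(1\wedge s_1)^2$. If $d\ge3$, this is small for $\tau=cn^{-1/2}$, by \eqref{m2}. If $d\le2$, it is small for $\tau$ as in \eqref{c1}, by \eqref{m1}. This completes the proof of Theorem~\ref{thm:lower-min}.

\paragraph{The case $p<d$.}
Take $k=1$. Let $x$ range over a maximal $3\rho$-separated subset of $\bbS$, and put $u(z)=\eta\rho^2\sum_x\omega_x\chi((z-x)/\rho)$. Here the $\omega_x$ are IID, equal to $1$ and to $-1$ with probability $m/2$ each, and to $0$ otherwise. Lemma~\ref{lem:flip} applies. In each of \eqref{c1}--\eqref{c3} we have $m\rho^{-d}\to\infty$, so with probability $1-o(1)$ at least $cm\rho^{-d}$ of the $\omega_x$ are nonzero. On that event, \eqref{sep} gives
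\[
\delta_p(S_{\zeta+u},S_{\zeta-u})\ge c\,\tau h^2m^{1/p}.
\]
The three choices yield the second, third and fourth cases in the definition of $a_p$.

\paragraph{The case $p\ge d$.}
Compare $(f_+,f_-)=(0,0)$ with $(0,u)$, where $u$ is a single bump as above, with $\rho=c_0h$. The two experiments agree unless a design point falls in the bump, which has probability at most $Cc_0^d$. Moreover $\delta_p(S_0,S_u)\ge c\rho^{2+d/p}$. Taking $c_0$ small completes the proof of Theorem~\ref{thm:lower-p}. \qed

\subsection{Preliminaries for the upper bounds}
From now on $h=(K/n)^{1/d}$ and $\beta=\alpha/8$. The following facts are standard. The first is in \cite[Theorems 4.8 and 4.18]{federer}. The others follow from it and from the bound $1/r$ on the second fundamental form; see \cite{nsw,aamari}.

\begin{lem}\label{lem:reach}
There are constants $r_0,c,C$, depending only on $(d,D,r)$, such that the following hold for all $S\in\cS$ and $x\in S$.
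\begin{itemize}
\item[(a)] For $y\in S$, $\dist(y-x,\Tan(S,x))\le|y-x|^2/(2r)$. For any unit vector $e\perp\Tan(S,x)$, the open ball of radius $r$ centered at $x+re$ does not meet $S$.
\item[(b)] We have $c\le\vol(S)\le C$, and $ct^d\le\nu_S(B(x,t))\le Ct^d$ for $t\le r_0$.
\item[(c)] Let $E$ be a $d$-dimensional subspace with $\angle(E,\Tan(S,x))\le1/10$. In the cylinder $\{x+z+y : z\in E,\ y\in E^\perp,\ |z|\vee|y|\le r_0\}$, the set $S$ is the graph $y=f(z)$ of a $C^2$ function on $\{|z|\le r_0\}$ with $f(0)=0$, $\|\nabla f(0)\|\le2\angle(E,\Tan(S,x))$, $\|\nabla f\|\le1/2$ and $\|\nabla^2f\|\le C$. In particular, $\angle(\Tan(S,x),\Tan(S,x'))\le C|x-x'|$ for $x'\in S$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:frame}
Let $S\in\cS$.

(a) If a frame with base $x_0$ and plane $E$ lies on $S$, then $\angle(E,\Tan(S,x_0))\le C_1h$, and no $x\in S$ satisfies \eqref{cert}.

(b) There is $c_1\in(0,1)$, depending only on $d$, with the following property. For each $x\in S$ there are $d+1$ disjoint balls of radius $c_1h$, centered on $S$ and with the first centered at $x$, such that any choice of one point from each ball is a frame.
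\end{lem}

\begin{proof}
(a) A unit vector of $E$ has the form $\sum_iv_i(x_i-x_0)/h$ with $\sum_i|v_i|\le2\sqrt d$. By Lemma~\ref{lem:reach}(a), its distance to $\Tan(S,x_0)$ is at most $2\sqrt d\cdot2h/r=C_1h$. The two spaces have the same dimension, so this bounds their angle. Hence $\dist(x-x_0,E)\le C_1h|x-x_0|+|x-x_0|^2/(2r)$ for $x\in S$.

(b) Apply Lemma~\ref{lem:reach}(c) with $E=\Tan(S,x)$, and let $(v_i)$ be an orthonormal basis of $E$. Take as centers $x$ and the points $x+hv_i+f(hv_i)$.
\end{proof}

We fix $K$ so large that a Poisson process of intensity $\lambda\nu_S$ meets all the balls in (b) with probability at least $1-\beta$.

Call $x\in S$ {\em covered} if $|x-o_k|\le2h$ for some $k$. By the maximality of the pilot family, each fixed $x$ is covered with probability at least $1-\beta$. By Markov's inequality, for any fixed finite measure $\mu$ on $S$,
\begin{equation}\label{covered}
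\P\big(\mu(\text{covered points})\ge\mu(S)/2\big)\ge1-2\beta.
\end{equation}
Finally, for $0<\tau\le1$, let
\[
B_\tau=\{x\in S : \dist(x,T)\ge\tau h^2\},\qquad m(\tau)=\nu_S(B_\tau).
\]

\subsection{The certificate test}

\begin{lem}\label{lem:cert}
The certificate test has size $o(1)$. There are constants $K_1,K_2$ such that it has power at least $1-2\beta-o(1)$ if $\delta_\infty(S,T)\ge K_1h^2$, or if $m(\tau)\ge K_2/(n\tau^d)$ for some $\tau\le1$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:reach}(b), with probability $1-o(1)$ the sets $\cX$ and $\cY$ are $(a_0/4)$-dense in $S$ and $T$. Together with Lemma~\ref{lem:frame}(a), this gives the size. It also gives the power when $\delta_\infty>a_0$, so we assume that $\delta_\infty\le a_0$.

Let $x\in\cX$, let $y$ be its nearest point on $T$, and let $a=|x-y|>0$. We claim that the test rejects if $\cY$ contains a frame whose base $y_0$ satisfies
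\begin{equation}\label{close}
t:=|y-y_0|\le h\wedge\frac a{8C_1h}.
\end{equation}
Let $E$ be the plane of this frame. We have $x-y\perp\Tan(T,y)$ and $\angle(E,\Tan(T,y))\le Ch$. Hence, by Lemma~\ref{lem:frame}(a),
\[
\dist(x-y_0,E)\ge\dist(x-y,E)-\dist(y-y_0,E)\ge a(1-Ch)-2C_1ht\ge a(3/4-Ch).
\]
The right side of \eqref{cert} is at most
\[
C_1(a+t)(h+a+t)\le C_1a(a+3h)+2C_1ht\le a(3/8+Ch).
\]
This proves the claim.

Suppose that $\delta_\infty\ge K_1h^2$. By symmetry, we may assume that $a_*=\delta_\infty$ equals $|x_*-y_*|$, where $x_*\in S$ and $y_*$ is its nearest point on $T$. Put $e=(x_*-y_*)/a_*$. By Lemma~\ref{lem:reach}(a) and $a_*\le r/2$, every $x$ satisfies
\[
\dist(x,T)\ge r-|x-y_*-re|\ge a_*+\langle x-x_*,e\rangle-|x-x_*|^2/r.
\]
Since $x_*$ maximizes $\dist(\cdot,T)$ on $S$, this forces $e\perp\Tan(S,x_*)$. Using Lemma~\ref{lem:reach}(a) again, we get $\dist(x,T)\ge a_*-2h^2/r\ge8C_1h^2$ on $S\cap B(x_*,h)$, provided $K_1=8C_1+2/r$. With probability at least $1-\beta$, the process $\cX$ has a point $x$ in this set. Given $x$, with probability at least $1-\beta$ the process $\cY$ contains a frame satisfying \eqref{close}.

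Now suppose that $\delta_\infty<K_1h^2$. Partition $\bbR^D$ into cubes $W$ of side $h$. Let $A_W$ be the event that $\cX$ meets $W\cap B_\tau$ and that, for the lexicographically first such point, $\cY$ contains a frame satisfying \eqref{close}. In Lemma~\ref{lem:frame}(b), shrink the first ball to radius $c\tau h$. Since $\lambda\nu_S(W)\le C$, we obtain
\[
\P(A_W)\ge c\,n\,\nu_S(W\cap B_\tau)\,\tau^d.
\]
The event $A_W$ depends only on the processes within distance $Ch$ of $W$. So the cubes fall into at most $C$ classes, within each of which the events are independent. In one class the probabilities add up to at least $c\,n\,m(\tau)\tau^d$. The test therefore accepts with probability at most $\exp(-c\,n\,m(\tau)\tau^d)$, which is at most $\beta$ when $K_2$ is large.
\end{proof}

Thanks to this lemma, the other two tests need only be analyzed when
\begin{equation}\label{near}
\delta_\infty(S,T)\le K_1h^2.
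\end{equation}
This condition includes the null hypothesis.

\begin{lem}\label{lem:chart}
Assume \eqref{near}. Let $x\in S$ and $\angle(E,\Tan(S,x))\le C_1h$. In the cylinder of Lemma~\ref{lem:reach}(c), with $r_0/2$ in place of $r_0$, the sets $S$ and $T$ are the graphs of functions $f$ and $g$ whose second derivatives are bounded by $C$. Moreover,
\[
|f|+|g|\le Ch^2\quad\text{and}\quad\|\nabla f\|+\|\nabla g\|\le Ch\qquad\text{on }\{|z|\le10h\}.
\]
\end{lem}

\begin{proof}
Take a frame $(x_i)$ on $S$ with base $x_0=x$, and let $y_i$ be the nearest point to $x_i$ on $T$. Then $\dist(x_i-x_0,\Tan(T,y_0))\le2K_1h^2+|y_i-y_0|^2/(2r)\le Ch^2$. As in Lemma~\ref{lem:frame}(a), the plane of the frame is within angle $Ch$ of $\Tan(T,y_0)$, and hence so is $E$. Now apply Lemma~\ref{lem:reach}(c) to $S$ at $x$ and to $T$ at $y_0$, and use $|x-y_0|\le K_1h^2$.
\end{proof}

By Lemma~\ref{lem:frame}(a), this applies to $(o_k,E_k)$ for every pilot frame.

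\subsection{The quadratic test}

\begin{lem}\label{lem:quad}
Let $d\ge5$. The quadratic test has size at most $\beta$. There is a constant $K_3$ such that, under \eqref{near}, it has power at least $1-3\beta$ if $m(\tau)\ge K_3\Lambda(\tau)(\tau_1/\tau)^{(d+4)/4}$ for some dyadic $\tau\in[\tau_1,\tau_2]$.
\end{lem}

\begin{proof}
Condition on $\cX'$, and put $\nu_\pm=\nu_S\pm\nu_T$. The Mecke formula \cite{lastpenrose} gives
\[
\E U_\tau=\lambda^2\iint\psi_\tau\,{\rm d}\nu_-{\rm d}\nu_-,\qquad
\Var U_\tau=2\lambda^2\iint\psi_\tau^2\,{\rm d}\nu_+{\rm d}\nu_++4\lambda^3\int\Big(\int\psi_\tau\,{\rm d}\nu_-\Big)^2{\rm d}\nu_+.
\]
The bases $o_k$ are $h$-separated, so each point lies in at most $C$ cells. By Lemma~\ref{lem:chart}, every cell $Q$ has $\nu_S(Q)\asymp\nu_T(Q)\asymp\rho^d$. Since $n\rho^d\le K$, it follows that
\begin{equation}\label{var}
\Var U_\tau\le C(n^2\rho^d+n^3\rho^{2d})\le Cn\tau^{d/2}.
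\end{equation}
Under the null, $\E U_\tau=0$. As $\sum_\tau\Lambda(\tau)^{-2}\le C$, Chebyshev's inequality bounds the size by $C/L^2\le\beta$.

We turn to the mean under the alternative. In the chart of a pilot frame, let $u=g-f$. Call a cell {\em good} if there is a vector $v$ with $|v|\ge\sqrt\tau$ such that $|u/(\rho h)-v|\le|v|/10$ on its cube.

{\em There are many good cells.} Let $x\in B_\tau$ with $|x-o_k|\le2h$, and let $z_0=P_{E_k}(x-o_k)$. Then $|u(z_0)|\ge\dist(x,T)\ge\rho^2$. Let $M\ge\rho^2$ be the maximum of $|u|$ on $B(z_0,\rho)$, attained at $z_1$. Taylor's formula gives $\|\nabla u(z_0)\|\le2M/\rho+C\rho$, so $\|\nabla u\|\le CM/\rho$ on $B(z_0,2\rho)$. If $\gamma$ is small, the cell whose cube contains $z_1$ is therefore good, with $v=u(z_1)/(\rho h)$. Thus every covered point of $B_\tau$ is within $C\rho$ of $S\cap Q$ for some good cell $Q$, and $S\cap Q$ has diameter at most $C\rho$. By \eqref{covered}, with probability at least $1-2\beta$ there are at least $c\,m(\tau)\rho^{-d}$ good cells.

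{\em Each good cell contributes to the mean.} For a cell $Q$ of frame $k$, let $a=\nu_S(Q)$ and $b=\nu_T(Q)$. Let $\mu$ and $\mu'$ be the laws of $P_{E_k^\perp}(x-o_k)/(\rho h)$ under $\nu_S(\cdot\mid Q)$ and $\nu_T(\cdot\mid Q)$. The contribution of $Q$ to $\iint\psi_\tau\,{\rm d}\nu_-{\rm d}\nu_-$ is
\[
I_Q=(a-b)^2+\|a\mu-b\mu'\|_*^2\ge0,
\]
where $\|\cdot\|_*$ is the dual norm of the Hilbert space with reproducing kernel $e^{-|y-y'|^2/2}$. For any $y_*$, the function $F(y)=e^{-|y-y_*|^2/2}$ has norm one in that space and is bounded by one. Hence
\[
a\,|\mu F-\mu'F|\le|a\,\mu F-b\,\mu'F|+|a-b|\le2\sqrt{I_Q}.
\]
Let $Q$ be good. Write $\tilde f=f/(\rho h)$ and $\tilde g=g/(\rho h)$, and take $y_*=\tilde f(z_*)-v/|v|$ for some $z_*$ in the cube. On the cube, $\tilde f$ varies by at most $C\gamma\le1/10$. Therefore
\[
|\tilde f-y_*|\le1.1,\qquad|\tilde g-y_*|^2-|\tilde f-y_*|^2\ge2\langle\tilde f-y_*,\ \tilde g-\tilde f\rangle\ge|v|\ge\sqrt\tau,
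\]
and so $F(\tilde f)-F(\tilde g)\ge c\sqrt\tau$ at every point of the cube. The volume elements of both graphs are $1+O(h^2)$. Hence $\mu F-\mu'F\ge c\sqrt\tau-Ch^2$. Since $h^2=o(\sqrt{\tau_1})$, we conclude that $I_Q\ge c\rho^{2d}\tau$.

Altogether, with probability at least $1-2\beta$ over $\cX'$,
\[
\E U_\tau\ge c\,n^2m(\tau)\rho^d\tau\ge c\,m(\tau)(\tau/\tau_1)^{(d+4)/4}\sqrt n\,\tau^{d/4}.
\]
For $K_3$ large this is at least twice the threshold. We finish with \eqref{var} and Chebyshev's inequality.
\end{proof}

\subsection{The linear test}\label{sec:linear}

\begin{lem}\label{lem:lin}
Let $D=d+1$. The linear test has size at most $\beta$. There is a constant $K_4$ such that, under \eqref{near}, it has power at least $1-3\beta$ if $\dmin(S,T)\ge K_4h^2/\sqrt n$.
\end{lem}

\begin{proof}
A closed hypersurface $S$ has a $C^1$ unit normal field $\nor$. By Lemma~\ref{lem:reach}(c), we can fix $r_1$ so that any $x,x'\in S$ within distance $r_1$ lie in the same component of $S$ and satisfy $\langle\nor(x),\nor(x')\rangle\ge3/4$. The unit normals to $E_k$ are $\pm\nor(o_k)+O(h)$. So the required choice of the $e_k$ exists, and for any such choice the sign $\pm$ is constant on each graph component $\cC$. There are at most $C$ graph components, because they are $r_1$-separated.

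Condition on $\cX'$. By Lemma~\ref{lem:chart} and bounded overlap, $|\Psi_\cC|\le Ch^2$ on $S\cup T$. Hence $\Var V_\cC\le Ch^4/n$. Under the null $\E V_\cC=0$, which gives the size when $L$ is large.

Now let $\dmin>0$. For $x\in S$, apply Lemma~\ref{lem:chart} with $E=\Tan(S,x)$, measuring heights along $\nor(x)$. The normal segment through $x$ meets $T$ exactly once, and transversally, at
\[
\Phi(x)=x+u(x)\nor(x),\qquad u(x)=g(0)=O(h^2).
\]
The map $\Phi:S\to T$ is $C^1$ by the implicit function theorem. It is a bijection, with inverse the nearest point projection onto $S$. Since $|u|\ge\dmin$, we may orient each component of $S$ so that $u\ge\dmin$ everywhere.

We claim that the Jacobian of $\Phi$ is $1+O(u)$. In the chart at $x$, the function $g-f$ does not vanish, so it is positive. Its Hessian is bounded by a constant $C_3$, and $f(0)=0$, $\nabla f(0)=0$. Evaluating it at $z=-\nabla g(0)/C_3$ gives $|\nabla g(0)|^2\le2C_3u(x)$. Next, $P_E\circ{\rm d}\Phi=I+u\,{\rm d}\nor$ has determinant $1+O(u)$, while $P_E$ restricted to $\Tan(T,\Phi(x))$ has Jacobian $(1+|\nabla g(0)|^2)^{-1/2}=1+O(u)$. This proves the claim. With $\bar u=\int u\,{\rm d}\nu_S$, it follows that $\vol(T)/\vol(S)=1+O(\bar u)$.

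Let $\Psi=\sum_\cC\pm\Psi_\cC$, with the signs that align the $e_k$ with $\nor$. Since $|\Psi|\le Ch^2$ on $T$, the claim gives
\[
\int\Psi\,{\rm d}\nu_T-\int\Psi\,{\rm d}\nu_S=\int(\Psi\circ\Phi-\Psi)\,{\rm d}\nu_S+O(h^2\bar u).
\]
Consider the derivative of the $k$th term of $\Psi$ in the direction $\nor(x)$, along the segment from $x$ to $\Phi(x)$. Differentiating the linear factor gives the cutoff times $1+O(h)$. Differentiating the cutoff gives $O(1/h)\cdot O(h^2)$. If $x$ is covered, one of the cutoffs equals $1$ on the whole segment. Therefore
\[
\Psi(\Phi(x))-\Psi(x)\ge u(x)\big(1_{\{x\text{ is covered}\}}-Ch\big).
\]
Apply \eqref{covered} to the measure $u\,{\rm d}\nu_S$. With probability at least $1-2\beta$, we get $\int\Psi\,{\rm d}(\nu_T-\nu_S)\ge\bar u/4\ge\dmin/4$. Then $|\E V_\cC|\ge c\,\dmin$ for some $\cC$, and Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:upper-min} and~\ref{thm:upper-p}}
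By Lemmas~\ref{lem:cert}, \ref{lem:quad} and~\ref{lem:lin}, the test $\phi_*$ has size at most $4\beta+o(1)$. Its type II error is at most $3\beta+o(1)$ whenever the power condition of one of these lemmas holds for $(S,T)$ or for $(T,S)$. As $7\beta<\alpha$, it remains to bound the discrepancy of a pair for which none of these conditions holds. Such a pair satisfies \eqref{near}, and
\begin{align}
m(\tau)&\le K_2/(n\tau^d)&&\text{for all }\tau\le1, \label{t1}\\
m(\tau)&\le K_3\Lambda(\tau)(\tau_1/\tau)^{(d+4)/4}&&\text{for dyadic }\tau\in[\tau_1,\tau_2],\text{ if }d\ge5. \label{t2}
\end{align}
The same bounds hold with $S$ and $T$ exchanged.

We have $m(\tau)=1$ whenever $\tau h^2\le\dmin$. So \eqref{t1} gives $\dmin\le Ch^2n^{-1/d}$. If $d\ge5$, then \eqref{t2}, at a large constant multiple of $\tau_1$, gives $\dmin\le Ch^2\tau_1$. If $D=d+1$, we also have $\dmin\le K_4h^2/\sqrt n$. This proves Theorem~\ref{thm:upper-min}.

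For $p=\infty$, Theorem~\ref{thm:upper-p} follows from \eqref{near}. For $p<\infty$, \eqref{near} gives
\[
\int\dist(x,T)^p\,\nu_S({\rm d}x)\le Ch^{2p}\,\Sigma,\qquad\Sigma:=\sum_{\text{dyadic }\tau\le1}\tau^pm(\tau).
\]
By \eqref{t1} and $m\le1$, the sum $\Sigma$ is at most $Cn^{-p/d}$ if $p<d$, at most $Cn^{-1}\log n$ if $p=d$, and at most $C/n$ if $p>d$. This settles all cases except $d\ge5$ with $p<d$. In that case we use $m\le1$ below $\tau_1$, \eqref{t2} between $\tau_1$ and $\tau_2$, and \eqref{t1} above $\tau_2$, to get
\[
\Sigma\le C\tau_1^p+C\sum_{\tau_1\le\tau\le\tau_2}\Lambda(\tau)\,\tau^p(\tau_1/\tau)^{(d+4)/4}+C\tau_2^{p-d}/n.
\]
The power function $\tau^p(\tau_1/\tau)^{(d+4)/4}$ equals $\tau_1^p=n^{-2p/(d+4)}$ at $\tau_1$, and it equals $\tau_2^{p-d}/n=n^{-(2p+d-4)/(3d-4)}$ at $\tau_2$. The larger of these two values is $n^{-pa_p}$. If $p\ne(d+4)/4$, the terms decrease geometrically away from the corresponding endpoint, while $\Lambda$ grows at most linearly in the number of dyadic steps. Hence $\Sigma\le Cn^{-pa_p}$. If $p=(d+4)/4$, then $\Sigma\le Cn^{-pa_p}\log^2n$. Exchanging $S$ and $T$ completes the proof of Theorem~\ref{thm:upper-p}. \qed

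\subsection{Proof of Proposition~\ref{prp:chi}}
Let $b$ be the side of the bins, and let $S(a)=\bbS\times\{(a,0,\dots,0)\}\in\cS$ for $|a|\le2$. Note that $\dmin(S(a),S(a'))=|a-a'|$.

Suppose that $b\le c_0n^{-2/d}$. Under both $(S(0),S(0))$ and $(S(0),S(1))$, the probability that two of the $2n$ points share a bin is at most $Cn^2b^d$, which is at most $1/2$ for $c_0$ small. So $\Gamma=2n$ with probability at least $1/2$ under both, and the risk is at least $1/2$.

Suppose that $b>c_0n^{-2/d}$. Choose $a$ and $a'$ in the interior of the same bin interval, with $|a-a'|=b/2$. Then $S(a)$ and $S(a')$ have the same bin probabilities, so the risk is at least $1$ when $\eps\le b/2$. \qed

\end{document}
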